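# Learning with bounded memory against opponents with bounded memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning against opponents with bounded memory usually have unbounded memory themselves. We ask what is possible when the learner, too, must choose each mixed action from the last $m$ outcomes alone. We study two-player repeated games with known payoffs and expected long-run average reward. Against opponents that condition only on the learner's last $k$ actions, we show that the optimal worst-case shortfall from a best response approaches an explicit function of $k/m$ as $k\to\infty$. The memory needed for an $\epsilon$-best response is asymptotically $ck/\epsilon$, where $c$ is read off from $\epsilon$ and the payoff table. A single strategy attains this bound while remaining safe and performing well in self-play. Against opponents that also condition on their own actions and give every action probability at least $\lambda$, memory $O(\lambda^{-\lceil k/2\rceil})$ suffices for fixed $k$ and $\epsilon$. For even $k\ge4$ and small $\epsilon$, this order is necessary in Prisoner's Dilemma.

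## 1 Introduction

[Powers and Shoham, 2005a; 2005b] ask three things of a learning algorithm, each up to a tolerance $\epsilon$:

**Targeted Optimality:** *It earns as much as a best response whenever the opponent belongs to a chosen target class.*

**Compatibility:** *Two copies of it earn the payoffs of a Nash equilibrium that no other equilibrium Pareto dominates.*

**Safety:** *It earns its security value whoever the opponent is.*

In the second of those papers the target class consists of *conditional strategies*, which choose each action from the last $k$ outcomes. The teaching component of their Manipulator algorithm is deliberately built to be a conditional strategy. The learning component is not, since it keeps statistics for every history of length $k$. Later algorithms for this class, such as that of [Chakraborty and Stone, 2014], also accumulate statistics. The learner is thus exempt from the limitation placed on its opponent. We ask whether a conditional strategy can itself meet the three criteria, and how long its memory must be.

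Against a *known* opponent, a best response needs no more memory than the opponent has [Press and Dyson, 2012; Levínský *et al.*, 2020]. The advantage of a longer memory in zero-sum games is studied in [Lehrer, 1988; Neyman and Okada, 2009; Peretz, 2012], where the benchmark is the value of the game. Learners with bounded memory appear in the work on bandits begun by [Robbins, 1956], and in the work on regret and approachability of [Zapechelnyuk, 2008; Lehrer and Solan, 2009; Schneider and Vodrahalli, 2024]. Their benchmarks do not account for how an opponent would have reacted to different play. The benchmarks of [de Farias and Megiddo, 2004; Arora *et al.*, 2012; Liu *et al.*, 2026] do, but their learners keep internal state. To our knowledge, the memory needed to best respond to every unknown conditional strategy has not been determined.

To see the difficulty, consider Prisoner's Dilemma (Figure 1). Suppose the opponent cooperates only when the agent's last $k$ actions are a segment of some long secret sequence. An agent with memory $m$ can at best find about $m$ symbols of the sequence and repeat them. Each time it starts over it suffers about $k$ defections, at a cost of 3 each. We will show that for large $k$ this loss of $3k/m$ is both unavoidable and the worst that can happen against opponents that watch only the agent. Learning therefore needs memory only linear in $k$, although there are exponentially many histories to explore.

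We prove the corresponding formula for every game in Sections 4 and 5. Section 6 shows that opponents that also watch their own actions are very different.

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | 3 | 0 |
| **Defect** | 4 | 1 |

(a) Prisoner's Dilemma

| | Left | Right |
|---|---|---|
| **Up** | 0 | 3 |
| **Down** | 2 | 4 |

(b) A game with a risky dominated action

*Figure 1: Example games. Only the row agent's payoffs are shown.*

## 2 Environment

An agent and an opponent repeatedly play a known finite game with action sets $A$ and $B$, each of size at least two. Both observe every outcome. Payoffs lie in $[0,1]$, except in the examples of Figure 1, which we leave unscaled. The agent's payoff is $r(a,b)$, its largest payoff is $r_{\max}$, and its security value is $v$. The agent has a maximin mixed strategy earning at least $v$, and the opponent has a minimax mixed strategy holding it to at most $v$.

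A *conditional strategy with memory $m$* is a map $\sigma:(A\times B)^m\to\Delta A$, together with a default history used at the start. Its randomization is fresh in every period, so it has no hidden state. We call the last $m$ outcomes its *window*.

Let $U(\sigma,F)$ be the lower limit of the agent's expected average payoff against an opponent $F$. Let $V(F)$ be the supremum of this quantity over all strategies, with no bound on memory. The *shortfall* of $\sigma$ against $F$ is $V(F)-U(\sigma,F)$.

## 3 Adaptive Opponents

Unrestricted conditional strategies can punish a single experiment forever. [Powers and Shoham, 2005b] offer two restrictions that rule this out, and we consider both.

- A *reactive* opponent with memory $k$ is a map $F:A^k\to\Delta B$. It looks only at the agent's actions.
- A *$\lambda$-mixed* opponent with memory $k$ is a map $F:(A\times B)^k\to\Delta B$ that always gives every action probability at least $\lambda>0$.

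Against a reactive opponent, the agent's actions trace a walk on the vertex set $A^k$. The edge for action $a$ out of vertex $w$ has weight $\sum_bF(b\mid w)r(a,b)$. Any walk splits into cycles and a path of bounded length. So $V(F)$ is the largest mean weight of a cycle, and a periodic sequence of actions attains it.

Let $r^+(a)=\max_b r(a,b)$, $r^-(a)=\min_b r(a,b)$ and $\gamma(a)=r^+(a)-r^-(a)$. Extend these linearly to distributions $p\in\Delta A$. Note that $r^-(a)\le v$ for every $a$. Our answer for reactive opponents is the function

$$\Phi(x)=\max_{p\in\Delta A}\ \min\{\,r^+(p)-v,\ \ x\,\gamma(p)\,\},$$

evaluated at $x=k/m$. The first term is the loss from retreating to the security value. The second is the loss from starting over every $m$ periods.

The function $\Phi$ is nonnegative, continuous and nondecreasing, and it equals $r_{\max}-v$ for $x\ge1$. Directly from the definition,

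$$\Phi(tx)\le t\,\Phi(x)\qquad\text{for }t\ge1.\tag{1}$$

## 4 A Note-Taking Algorithm

Our algorithm, Scribe, repeats a sequence of actions and abandons it with a probability that falls steeply with its payoff. It keeps score by writing short notes in its own actions.

Staying longer with better options goes back to [Robbins, 1956; Cover and Hellman, 1970]. Storing information in one's actions is a standard device in the bounded recall papers cited above, and playing in long blocks to outlast an opponent's memory is used in [Arora *et al.*, 2012].

The new obstacle is finding the notes again. The repeated sequence must fill almost the whole window, and it may contain forged notes. We cannot edit these out, since changing one action can cost $k$ periods of payoff. Instead we let notes compete, in the spirit of the tournaments of [Erdős, 1963] in which every small set of players loses to someone.

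**Notes.** Name two of each player's actions 0 and 1. A *note* is a string of agent actions

$$1\,1\,0\;y_1\,0\;y_2\,0\,\cdots\,y_q\,0,\qquad y_i\in\{0,1\},$$

of length $s=2q+3$. The pair $11$ occurs only at its start and its last symbol is 0, so two notes can never overlap.

Play is divided into *blocks* of length $n=s+L$. Each block is a *true* note followed by a *body* of length $L$. Any other note is a *fake*, and necessarily lies inside a body. We take $q=\lceil2\sqrt m\rceil$ and choose $L$ so that $m=n+s-1$.

Let $J=\lceil n/s\rceil$. The last $2J$ bits $y_i$ of any note form two labels $f,g\in\{0,1\}^J$. Suppose two notes start $D<n$ periods apart, and put $d=\lfloor D/s\rfloor$. The earlier note *beats* the later one if its bit $f_d$ equals the later note's bit $g_d$. Otherwise the later one beats the earlier.

The fakes in a body start at least $s$ apart, so they give distinct values of $d$ when compared with an adjacent true note. Scribe can therefore make each true note beat every fake in the two adjacent bodies:

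- It chooses $g$ to beat all the fakes in the preceding body.
- If the coming body is known in advance, it chooses $f$ to beat all the fakes there.
- Otherwise it chooses $f$ uniformly at random and applies a *veto*. Whenever the intended action would complete a fake that beats the true note, it plays 1 instead.

**The deal.** Fix a feasible payoff pair $(u_1,u_2)$ that gives each player at least its security value. The payoffs of any Nash equilibrium of the stage game or the repeated game qualify. The *deal* is a sequence of $L$ joint actions whose average payoffs are within $|A||B|/L$ of this pair.

Scribe begins by playing the deal, with a parity bit in position $y_1$ of its notes. The opponent *complies* in a block if it plays its part of the deal and, in the period when the agent writes the parity bit, plays its own action of the same name.

**Trials.** Once the opponent fails to comply, Scribe runs a series of *trials*. Each trial plays one *arm*, which is either the maximin strategy or a word in $A^L$. The *score* of a block is the average payoff in its body, and a trial is reviewed after every *epoch* of $K$ blocks. Figure 2 gives the details, with

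$$\delta=m^{-1/2},\qquad\omega=2^{-J-1}|A|^{-L},\qquad\beta=\frac1\delta\ln\frac{e}{\omega\delta},\qquad K=\lceil\beta^2\rceil.$$

Since $K=O(m^3)$ and $2J\le\sqrt m/2+2$, all the variables fit in a note when $m$ is large.

```
mode = Deal; parity = count = S = 0
for each block
  Write a note holding parity, mode, count, S, f, g
  for L periods, play (subject to the veto)
    Deal:   the next action of the deal
    Safe:   a draw from the maximin strategy
    Draw:   a uniformly random action
    Repeat: the action played n periods ago
  if mode == Deal
    if the opponent complied, flip parity
    else NewTrial()
  else
    if mode == Draw, set mode = Repeat
    count = count + 1
    With probability equal to the score, S = S + 1
    if count == K
      With probability exp(-beta * S / K), NewTrial()
      count = S = 0

NewTrial(): set mode = Safe or Draw, each with probability 1/2
```

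*Figure 2: The Scribe algorithm*

**Lemma 1** *Scribe is a conditional strategy with memory $m$.*

*Proof.* A window of $n+s-1$ periods has $n$ positions at which a string of length $s$ can start, so it holds exactly one complete true note. Every other note in the window is a fake in an adjacent body, and loses to it. The agent can therefore identify the true note as the one that beats all the others. This tells it where it is in the block.

During a body, the agent needs only the current note, the body so far, and its action $n$ periods ago. All are in the window. While it writes a note, the entire previous block is in the window. That block determines the distribution of the new note, so the agent can draw each symbol conditionally on those already written. As the default history, take the last $m$ outcomes of two Deal blocks of self-play, the second with parity 1. ∎

The next lemma makes no assumption about the opponent beyond its hypothesis on one arm.

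**Lemma 2** *Suppose that each new trial selects a certain arm with conditional probability at least $\omega$. Suppose also that every block played with that arm has conditional expected score at least $u\in[0,1]$, given the past. Then the expected average score over the first $R$ epochs is at least $u-2\delta-e^\beta/(\omega R)$.*

*Proof.* An epoch of this arm ends the trial with conditional probability at most

$$\big(1-u(1-e^{-\beta/K})\big)^K\le e^{-u\beta+\beta^2/(2K)}\le e^{1-\beta u}.$$

Let $Z$ be the number of trials that end in the first $R$ epochs. Each ending selects our arm with probability at least $\omega$. Every trial so started, except perhaps the last, also ends within these epochs. Hence

$$\omega\,\mathbb E Z\le1+Re^{1-\beta u}.$$

Call an epoch *low* if its final value of $S/K$ is below $u-\delta$. Whatever arm it used, a low epoch ends its trial with probability at least $e^{-\beta(u-\delta)}$. The expected number of low epochs is therefore at most

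$$e^{\beta(u-\delta)}\,\mathbb EZ\le\frac{e^\beta+Re^{1-\beta\delta}}\omega=\frac{e^\beta}\omega+\delta R.$$

The remaining epochs have $S/K\ge u-\delta$. The lemma follows because $S/K$ and the epoch's average score have the same expectation. ∎

**Theorem 1** *There is a constant $C$, depending only on the game, such that for every $m\ge C$, Scribe with memory $m$ has the following properties.*

1. *For every $k$, its shortfall against every reactive opponent with memory $k$ is at most $\Phi(k/m)+C/\sqrt m$.*
2. *When both players use it with the same deal, player $i$ earns at least $u_i-C/\sqrt m$.*
3. *Against every opponent it earns at least $v-C/\sqrt m$.*

*Proof.* Notes occupy a fraction $O(\delta)$ of the periods, so it suffices to bound scores. In self-play both players comply forever, which gives property 2.

For property 3, every Deal block except the last has score at least $u_1-O(\delta)\ge v-O(\delta)$. In a Safe block, a veto is possible only when the last $s-1$ actions form a note lacking its final 0. Such periods are at least $s-2$ apart, and every other period has conditional expected payoff at least $v$. So Lemma 2 applies to the Safe arm with $u=v-O(\delta)$, from the moment the deal ends. The losses from the last Deal block, an unfinished epoch and the term $e^\beta/\omega$ do not grow with the horizon.

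For property 1, first suppose $k>L$. By property 3 the shortfall is at most $\Phi(1)+O(\delta)$. By (1), $\Phi(1)\le(m/L)\Phi(k/m)$, and $m/L=1+O(\delta)$.

Now suppose $k\le L$. In every Deal block after the first, the same $k$ agent actions precede the parity bit. The opponent's action in that period therefore has a fixed distribution, and it complies twice in a row with probability at most $1/4$. So the deal ends in finite expected time.

For any word $w\in A^L$, some label $f$ beats all its fakes. A new trial therefore selects $w$ with probability at least $\omega$. The word produced by a Draw block depends only on the agent's coins, so we may regard it as selected when the trial begins.

Take an optimal periodic sequence against $F$, and let $p$ give the frequencies of its actions. Suppose $w$ is a segment of this sequence. Whatever preceded the body, its first $k$ actions earn at least their $r^-$ values. The others earn in expectation what they earn in the periodic sequence. Averaging over starting points, some segment has conditional expected score at least

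$$V(F)-\frac kL\big(V(F)-r^-(p)\big)$$

in every block. Apply Lemma 2 to this segment, and use property 3. Since $V(F)\le r^+(p)$, the shortfall is at most

$$\min\Big\{V(F)-v,\ \frac kL\big(V(F)-r^-(p)\big)\Big\}+O(\delta)\le\Phi(k/L)+O(\delta).$$

By (1), this is at most $\Phi(k/m)+O(\delta)$. ∎

Scribe does not need to know $k$. One strategy meets the bound for all memory lengths at once.

## 5 A Matching Lower Bound

We now make the example from the introduction precise. The opponent rewards the agent for following a random sequence, and punishes it during the first $k$ steps of each attempt.

**Theorem 2** *Fix a game. For every conditional strategy with memory $m$, some reactive opponent with memory $k$ gives it shortfall at least $\Phi(k/m)-o(1)$. The error tends to zero as $k\to\infty$, uniformly in $m$ and in the strategy.*

*Proof.* Fix $\eta\in(0,1)$. We prove the bound with error $3\eta+o(1)$. We may assume $k\le m\le k/\eta$. Indeed, a strategy with memory below $k$ is also one with memory $k$, and $\Phi(k/m)\le\eta$ when $m>k/\eta$.

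Put $x=k/m$. Mix a maximizer in the definition of $\Phi(x)$ with weight $\eta$ of the uniform distribution, and call the result $p$. Then $\rho=\max_ap(a)\le1-\eta/|A|$. The number

$$\theta=\max\{v,\ r^+(p)-x\gamma(p)\}$$

satisfies $r^+(p)-\theta\ge\Phi(x)-\eta$.

*The sequence.* Let $h=\lceil\sqrt k\rceil$. Let $z$ be a periodic sequence of period $k^2$, whose symbols within a period are drawn independently from $p$. Call $z$ *regular* if:

- its $k^2$ segments of length $h$ are distinct, and
- on each of them, the averages of $r^+$ and $r^-$ are within $\eta$ of $r^+(p)$ and $r^-(p)$.

Two given segments agree with probability at most $\rho^h$, since revealing symbols in order pins down a fresh symbol with each equality. By a union bound and the inequality of [Hoeffding, 1963], $z$ is regular with probability $1-o(1)$. We draw $z$ conditionally on being regular.

*The opponent.* Let $\ell_t$ be the length of the longest suffix of the agent's actions before period $t$ that is a segment of $z$. When $\ell_t\ge2h$, this suffix determines a position in $z$, and hence a next symbol $z_i$. The opponent $F_z$ plays

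- its minimax strategy if $\ell_t<2h$;
- a fixed minimizer of $r(z_i,\cdot)$ if $2h\le\ell_t<k$;
- a fixed maximizer of $r(z_i,\cdot)$ if $\ell_t\ge k$.

This rule depends only on the agent's last $k$ actions. By following $z$ forever the agent obtains $V(F_z)\ge r^+(p)-\eta$.

Always $\ell_{t+1}\le\ell_t+1$. Call $t$ a *slip* if $\ell_t\ge2h$ and the agent does not play $z_i$. After a slip $\ell_{t+1}\le h$, because $h$ symbols of $z$ determine the next. We give the opponent a default history ending in a slip, so that $\ell_1\le h$.

*The agent cannot follow $z$ much beyond its window.* Suppose $\ell_t=\ell\ge m+2h$ and the next symbol is $z_i$. The agent's window, including the opponent's actions, is then a fixed function $W(i,\ell)$ of $z_{i-m},\dots,z_{i-1}$ and $\min(\ell,m+k)$. The agent follows $z$ for $h$ more periods with probability

$$Q(i,\ell)=\prod_{j=0}^{h-1}\sigma\big(z_{i+j}\mid W(i+j,\ell+j)\big).$$

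This formula makes sense for every $z$. Before conditioning on regularity, $z_{i+j}$ is independent of $z_{i-m},\dots,z_{i+j-1}$, since $m+h\le k^2$. Hence $\mathbb EQ(i,\ell)\le\rho^h$.

Call $t$ *overtime* if $\ell_t\ge m+3h$. This requires that $\ell_{t-h}\ge m+2h$ and that the agent then followed $z$ for $h$ periods. There are at most $k^3$ distinct pairs $(i,\min(\ell,m+k))$, and conditioning on regularity at most doubles expectations. So each period is overtime with probability at most $2k^3\rho^h=o(1)$.

*The payoff.* Consider the first $T$ periods. Those with $\ell_t<2h$ have conditional expected payoff at most $v\le\theta$. At most $T/h+1$ are slips, and an expected fraction $o(1)$ are overtime.

The rest form *runs* of consecutive periods in which the agent follows $z$, starting from $\ell_t=2h$. A run has some length $N\le m+h$, and its first $k-2h$ periods pay $r^-(z_i)$.

If $N\le k-2h$, the run pays at most $Nv\le N\theta$. Otherwise, cut its punished and rewarded parts into segments of length $h$. By regularity it pays at most

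$$(k-2h)\,r^-(p)+(N-k+2h)\,r^+(p)+\eta N+2h\ \le\ Nr^+(p)-k\gamma(p)+\eta N+4h.$$

Since $k=xm\ge x(N-h)$, this is at most $N(\theta+\eta)+5h$. There are at most $T/(k-2h)$ such long runs, and $h/k\to0$.

Averaged over $z$, the long-run payoff is thus at most $\theta+\eta+o(1)$. By Fatou's lemma, some regular $z$ has $U(\sigma,F_z)\le\theta+\eta+o(1)$. The shortfall against it is at least $r^+(p)-\theta-2\eta-o(1)\ge\Phi(x)-3\eta-o(1)$. ∎

Let $\mathrm{Gap}(k,m)$ be the infimum, over conditional strategies with memory $m$, of the worst shortfall against reactive opponents with memory $k$.

**Corollary 1** *In every game, $\sup_{m\ge1}|\mathrm{Gap}(k,m)-\Phi(k/m)|\to0$ as $k\to\infty$. For fixed $0<\epsilon<r_{\max}-v$, the least memory that achieves Targeted Optimality against reactive opponents with memory $k$ is*

$$(1+o(1))\,\frac{c(\epsilon)\,k}{\epsilon},\qquad\text{where }c(\epsilon)=\max\{\gamma(p):r^+(p)\ge v+\epsilon\}.$$

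*The same expression gives the least memory that meets all three criteria.*

*Proof.* The lower bound on Gap is Theorem 2. The upper bound is Theorem 1 when $m>k$, and is given by the maximin strategy when $m\le k$.

If $x<\epsilon/c(\epsilon)$, every $p$ makes one of the two terms in $\Phi(x)$ smaller than $\epsilon$, so $\Phi(x)<\epsilon$. If $x>\epsilon/c(\epsilon)$, take a maximizer in $c(\epsilon)$ and move it slightly toward an action with $r^+(a)=r_{\max}$. Both terms then exceed $\epsilon$, so $\Phi(x)>\epsilon$. This locates the threshold, and Theorem 1 supplies the other two criteria. ∎

In Prisoner's Dilemma $\Phi(x)=3\min(x,1)$, and the memory required is asymptotically $3k/\epsilon$. In Figure 1(b), $c(\epsilon)=\min(3,4-\epsilon)$. For $\epsilon\le1$ that constant is set by the strictly dominated action Up.

## 6 Opponents That Watch Their Own Actions

A $\lambda$-mixed opponent can remember an offense for far longer than $k$ periods, by keeping the grudge in its own actions. The obvious bound on how long is $\lambda^{-k}$, the time needed for $k$ consecutive trembles. The right exponent is half of that. The reason resembles the fact that a code cannot correct errors in half of its positions.

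We use one standard result [Puterman, 1994, Chapters 8 and 9]. In a finite Markov decision process in which every state can be reached from every other, the optimal average reward is a constant $V$. Moreover, some function $\psi$ on states satisfies

$$V+\psi(w)=\max_a\mathbb E\big[r+\psi(w')\mid w,a\big],$$

where $w'$ is the next state. This applies to a $\lambda$-mixed opponent, with the last $k$ outcomes as the state.

**Lemma 3** *Against a $\lambda$-mixed opponent $F$ with memory $k\ge1$, some deterministic policy $\pi:(A\times B)^k\to A$ earns an expected total of at least $LV(F)-H$ in any $L$ periods from any state, where $H=k|B|^k\lambda^{-\lceil k/2\rceil}$.*

*Proof.* Let $\pi$ attain the maximum in the equation above, and let $\Psi=\max\psi-\min\psi$. Telescoping shows that $\pi$ earns at least $LV(F)-\Psi$, so it suffices to bound $\Psi$.

Consider two experiments lasting $k$ periods. The first starts at a maximizer of $\psi$ and uses $\pi$. The second starts at a minimizer, and the agent answers each sequence of opponent actions as it would in the first. In both, the final state is the same function of the opponent's $k$ actions.

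Let $P$ and $P'$ be the two distributions of those actions, and let $\alpha=\sum\min(P,P')$. The optimality equation holds with equality along the first experiment and as an inequality along the second. Subtracting gives $\Psi\le k+(1-\alpha)\Psi$, so $\Psi\le k/\alpha$.

Now build one sequence of opponent actions. For $\lfloor k/2\rfloor$ periods take the likeliest next action under $P$, and afterward take the likeliest under $P'$. This sequence has probability at least $|B|^{-k}\lambda^{\lceil k/2\rceil}$ under each. That bounds $\alpha$ from below. ∎

**Theorem 3** *For every game, $k\ge1$ and $\epsilon>0$, there is a constant $C$ with the following property. For each $\lambda\in(0,1/|B|]$, some conditional strategy with memory at most $C\lambda^{-\lceil k/2\rceil}$ satisfies Safety, and Targeted Optimality against $\lambda$-mixed opponents with memory $k$.*

*Proof.* Let $N=(|A||B|)^k$. We modify Scribe by dropping the deal and the labels $f,g$. The arms are now Safe and the $|A|^N$ deterministic policies. A new trial picks one uniformly, and the notes record its name. In a Safe body the agent vetoes every action that would complete a note.

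True notes are recognized by a signature. The first $k$ bits $y_i$ are 0, and the next $N+1$ are *signature bits*. The agent sets a signature bit to 1 if the last $k$ outcomes also preceded an earlier signature bit of this note, and to 0 otherwise.

By the pigeonhole principle, every true note contains a history of length $k$ that is followed by two different agent actions. No stretch played by a deterministic policy has this property, and Safe bodies contain no notes. So the true note is the only note in the window with this property. As in Lemma 1, the strategy can be played with memory $L+2s-1$, using the end of a Safe block as its default history.

Take $\delta=\epsilon/5$ and $\omega=1/(|A|^N+1)$, and define $\beta$ and $K$ from them as before. Choose $s\ge2+1/\delta$ large enough to hold the data. This choice does not depend on $\lambda$. Put $L=\lceil(s+H)/\delta\rceil$.

The Safe arm has conditional expected score at least $v-2\delta$. Against a target opponent, the policy of Lemma 3 has conditional expected score at least $V(F)-\delta$. Lemma 2 loses a further $2\delta$, and the notes lose at most $\delta$. ∎

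For the converse, we use an opponent that forbids note-taking and occasionally asks for a password.

**Theorem 4** *Consider Prisoner's Dilemma with even $k\ge4$, and let $\lambda$ be sufficiently small in terms of $k$. There are two $\lambda$-mixed opponents with memory $k$ such that every conditional strategy with memory $m\le(4\lambda)^{-k/2}$ has shortfall at least $1/100$ against one of them.*

*Proof.* Write $k=2j$. All limits are as $\lambda\to0$ with $k$ fixed.

*The opponents.* In each period the opponent forms an intention. Independently, with probability $\lambda$, it *trembles* and plays the other action.

A period is a *challenge* if the opponent defected at least $j$ times in the preceding $k-2$ periods. The *required* action is a fixed password at a challenge, and Defect at all other times. The agent *errs* if it plays anything else. The two opponents differ only in whether the password is Cooperate or Defect.

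The opponent intends to defect exactly when one of the following holds:

- (a) it defected more than $j$ times in the last $k$ periods;
- (b) the agent erred in the last period;
- (c) the last $k$ periods contain a cooperation by the agent followed in the next period by a defection of the opponent.

All three are determined by the last $k$ outcomes. Say that a *trigger* occurs at $t$ if (a) holds for period $t+1$, or the agent errs at $t$, or the agent cooperated at $t-1$ and the opponent defects at $t$. After $k-1$ periods without a trigger, the opponent intends to cooperate.

Conversely, *a trigger followed by $k$ periods without trembles produces $k$ consecutive defections.* To see this, check the three kinds in turn.

- Condition (a) persists while the opponent keeps defecting.
- A trigger of the third kind keeps (c) true for $k-1>j$ periods, after which (a) holds.
- An error at $t$ causes a defection at $t+1$. If the agent cooperated, that is a trigger of the third kind. If it defected, then $t$ was a challenge, and (a) holds at $t+2$.

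*A best response earns $4-O(\lambda)$.* An agent that knows the password can alternate between two phases.

In the first phase it defects for $k$ periods, which clears (c), and then keeps defecting until the opponent has cooperated $k$ times in a row. After $j$ consecutive cooperations, none of (a), (b) and (c) holds. So each group of $k$ periods succeeds with probability at least $\lambda^j(1-\lambda)^k$, and the phase has expected length $O(\lambda^{-j})$.

In the second phase it plays the required action until the next trigger. Here the opponent defects only when it trembles, and a trigger needs $j+1$ trembles within $k$ periods. So this phase has expected length $\Omega(\lambda^{-j-1})$. It pays 4 in every period except those at, or within $k$ periods after, a tremble. This proves the claim.

*A short memory loses the password.* Put $\tau=\lambda^{-j}/\binom{k-3}{j-1}$, so that $m\le\tau/8$. Divide time into stretches of $\lceil6\tau\rceil$ periods. Consider one stretch, with periods numbered from 1, after any history.

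Let $t^*$ be the first period after $2k$ whose preceding $k-2$ periods contain at least $j$ trembles. Let $\mathcal E$ be the event $2k+m<t^*\le5\tau$.

For $t>2k+1$, having $t^*=t$ requires a tremble at $t-1$ and $j-1$ more in the $k-3$ periods before it. This has probability at most $1/\tau$. Hence $\Pr(t^*\le2k+m)\le1/8+o(1)$.

On the other hand, a group of $2k$ periods contains such a cluster of $j$ trembles with probability at least $(1-o(1))k/\tau$, as we see by counting clusters that end in its second half. Disjoint groups are independent, so $\Pr(t^*>5\tau)\le e^{-5/2}+o(1)$. Thus $\Pr(\mathcal E)\ge3/4$ for small $\lambda$.

Suppose $\mathcal E$ occurs and the stretch has no trigger before $t^*$. From period $k$ up to $t^*$, the opponent defects exactly when it trembles. So $t^*$ is the first challenge after $2k$, and the agent has defected throughout its window. That window is therefore a function of the trembles alone, and is the same for both passwords.

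Let $\kappa$ be the probability that the agent cooperates on seeing this window. A trigger occurs by time $5\tau$ with probability at least $\mathbb E[1_{\mathcal E}\kappa]$ for one password, and at least $\mathbb E[1_{\mathcal E}(1-\kappa)]$ for the other. These bounds do not depend on the earlier history, and their average is at least $3/8$.

With probability $1-o(1)$, the first trigger is followed by $k$ periods without trembles, and hence by $k$ defections. Condition (a) then persists until some $k$ consecutive periods contain $j$ trembles. This first happens in any given period with probability at most $\binom{k-1}{j-1}\lambda^j\le4/\tau$. So with probability at least $1/2$, the opponent intends to defect for another $\lfloor\tau/8\rfloor$ periods, all inside the stretch.

Averaged over the two passwords, the expected fraction of periods in which the opponent intends to defect is at least

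$$\frac38\cdot\frac12\cdot\frac18\cdot\frac16-o(1)=\frac1{256}-o(1).$$

Each such period pays at most $1+3\lambda$ in expectation. Against one of the two opponents, the shortfall is therefore at least $3/256-o(1)>1/100$. ∎

For Prisoner's Dilemma with fixed even $k\ge4$ and fixed $\epsilon<1/100$, the memory needed is thus $\Theta(\lambda^{-k/2})$. If we require only that every action have positive probability, then no conditional strategy of any memory achieves Targeted Optimality with this tolerance, even for $k=4$.

## 7 Discussion

A learner with unbounded memory can handle either restriction of Section 3. For a learner that is itself a conditional strategy, they differ sharply. A reactive opponent forgives the interruption caused by a note after $k$ periods, and this determines the cost $k/m$. A $\lambda$-mixed opponent can resent it for about $\lambda^{-k/2}$ periods.

Statistical noise has no effect on the limit in Corollary 1. Scribe can measure payoffs as accurately as it needs with counters of logarithmic length. Nearly all of its window is spent on remembering what to play.

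Both lower bounds survive if the agent may also consult a clock. The proofs bound each period or stretch separately and then average over opponents, so $\sigma$ may depend on $t$. They do not apply to finite automata, which can store information without acting on it.

## 8 Conclusions and Future Work

A learner subject to the same kind of memory limit as its opponents can meet all three criteria of [Powers and Shoham, 2005b] against reactive opponents. We have found the memory this takes, asymptotically and in every game. Our results have four limitations:

1. **Training time.** The guarantees concern expected long-run averages. Lemma 2 bounds Scribe's training period only by $\exp(O(m^{3/2}))$. The tradeoff between memory and training time is open.
2. **Very long memories.** The error in Corollary 1 is additive, so it does not give the rate at which the shortfall vanishes when $m/k\to\infty$.
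3. **Mixed opponents.** For odd $k\ge5$ in Prisoner's Dilemma, the exponent of $1/\lambda$ is known only to lie between $(k-1)/2$ and $(k+1)/2$. Theorem 3 does not address Compatibility.
4. **Self-play.** The two copies of Scribe must start together, with the same memory and the same deal.
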